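\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ui}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\SL}{\bar S_{LE}}
\newcommand{\SA}{\bar S_{Aff}}

\title{Sharp comparison of geometric means of tensors,\\ uniformly in dimension and anisotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far apart the log-Euclidean and affine-invariant means of positive definite matrices can be. For data in an affine-invariant ball of radius $r$, the worst-case affine-invariant distance between the two means, over all dimensions and spectra, is $\cosh(r/\sqrt2)-1$ up to universal constants, for every $r>0$. We also give second order expansions relating these two means and the Euclidean mean. They need no eigenvalue gaps, and their remainders are bounded independently of the dimension and the condition number.
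\end{abstract}

\section{Introduction}

This paper concerns the effect of the metric on the averaging of tensors, that is, of symmetric positive definite matrices. A kernel smoother of a tensor field, such as one measured by diffusion tensor imaging, returns a weighted mean of nearby observations. The usual choices are the Euclidean mean, the affine-invariant mean (Pennec \textit{et al.}, 2006) and the log-Euclidean mean (Arsigny \textit{et al.}, 2007). The last has a closed form and often serves as a substitute for the second. We ask how large the error of this substitution can be, especially for highly anisotropic tensors.

Arsigny \textit{et al.} (2007) compare the two geometric means near the identity matrix. Carmichael \textit{et al.} (2010, Propositions 1 and 2; see also 2013) expand both around the Euclidean mean, to second order. In the 2010 propositions, the Euclidean mean is isotropic or has distinct eigenvalues, the perturbations are small compared with the eigenvalues and their gaps, and the dependence of the remainder on the spectrum and the dimension is not quantified. D\"umbgen and Tyler (2016) give the second order expansion of the logarithm along an affine-invariant geodesic. The eigenvalues of the two geometric means are related by log-majorization (see Hiai, 2024), but this does not bound the distance between them. Most recently, Sharon and Wendland (2026, Proposition 7.3) bound that distance by $C_Rr^2$, where $r$ is the spread of the logarithms of the data and $C_R$ depends on a bound $R$ for their size. They also show that the order $r^2$ is attained. Their Theorem 3.3 indicates the obstacle to a uniform result: converting log-Euclidean distances into affine-invariant ones can cost a factor of order $\sqrt\kappa/\log\kappa$, where $\kappa$ is the condition number.

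Our main result (Theorem \ref{thm:main}) removes all dependence on the spectrum and the dimension, and does not require the spread to be small. For a random tensor $S$ with log-Euclidean mean $\SL$ and affine-invariant mean $\SA$, it states that
\[
d_{Aff}(\SL,\SA)\le c\,\E\left[\cosh\frac{d_{Aff}(S,\SA)}{\sqrt2}-1\right]
\]
with a universal constant $c$. The function on the right is optimal, up to a universal factor, at every value of its argument. Thus anisotropy alone cannot separate the two means when the data are concentrated. For dispersed data in high dimension, on the other hand, the log-Euclidean mean can be exponentially far from every observation. We also extend the expansions of Carmichael \textit{et al.} (2010) to arbitrary spectra, with universal remainder bounds in all unitarily invariant norms.

Section \ref{sec:means} defines the means and fixes notation. Section \ref{sec:pert} contains the expansions, and Section \ref{sec:global} the main theorem and its consequences. The proofs are collected in the appendix.

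\section{Kernel smoothers and tensor means}\label{sec:means}

Let $\mathcal P_N$ be the set of real $N\times N$ tensors. We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector, $\|\cdot\|_F$ for the Frobenius norm, and $\ui{\cdot}$ for an arbitrary unitarily invariant norm. The notation $x\lesssim y$ means $x\le cy$ for a universal constant $c$. The affine-invariant distance is
\[
d_{Aff}(C,S)=\|\log(C^{-1/2}SC^{-1/2})\|_F .
\]
Let $S$ be a random tensor with $\E\,d_{Aff}^2(I,S)<\infty$. Its Euclidean mean is $\bar S=\E S$, when this exists, and its log-Euclidean mean is $\SL=\exp(\E\log S)$. Its affine-invariant mean $\SA$ minimizes $\E\,d^2_{Aff}(\cdot,S)$. It is the unique solution of
\begin{equation}\label{eq:karcher}
\E\log(\SA^{-1/2}S\SA^{-1/2})=0,
\end{equation}
it commutes with congruences, and it lies in every closed $d_{Aff}$-ball that contains $S$ almost surely (Karcher, 1977; Sturm, 2003). The three kernel smoothers at a given location are these three means, with $S$ drawn from the observations according to the normalized kernel weights.

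Our expansions are taken around a base tensor $C=e^H$. We always use an orthonormal basis $e_1,\dots,e_N$ in which $H=\diag(h_1,\dots,h_N)$. Ties among the $h_i$ are allowed. Put
\[
q(x)=\frac1{2\cosh(x/2)},\qquad \varphi(x)=\frac{x/2}{\sinh(x/2)},\qquad
R_t=(I+e^te^{-H})^{-1},\qquad Q_t=q(tI-H),
\]
with $\varphi(0)=1$. For a bounded family of symmetric matrices $M_t$, define
\[
\T[M_t]=\int_{\mathbb R}Q_tM_tQ_t\,dt .
\]
The function $q^2$ is the logistic density, and
$\int_{h_i}^{h_j}q(t-h)^2dh=2\sinh\frac{h_j-h_i}2\,q(t-h_i)q(t-h_j)$. Hence
\begin{equation}\label{eq:entries}
\T[M_t]_{ij}=\varphi(h_i-h_j)\int p_{ij}(t)(M_t)_{ij}\,dt,\qquad
p_{ij}(t)=\frac1{h_j-h_i}\int_{h_i}^{h_j}q(t-h)^2dh .
\end{equation}
Here $p_{ij}$ is a probability density, read as $q(t-h_i)^2$ when $h_i=h_j$. For a constant family $M$, the map $\T$ simply multiplies $M_{ij}$ by $\varphi(h_i-h_j)$.

\section{Uniform perturbation analysis of tensor means}\label{sec:pert}

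\subsection*{Comparison of the Euclidean mean with the geometric means}

\begin{proposition}\label{prop:E}
Take $C=\bar S$ and $T=\bar S^{-1/2}(S-\bar S)\bar S^{-1/2}$. Suppose that $\|T\|\le\varepsilon\le1/4$ almost surely. Then
\begin{itemize}
\item[(a)] $\ui{\log\SL-\log\bar S+\T[\E(TR_tT)]}\le\frac43\,\varepsilon\,\ui{\E T^2}$;
\item[(b)] $\ui{\log\SA-\log\bar S+\frac12\T[\E T^2]}\lesssim\varepsilon\,\ui{\E T^2}$.
\end{itemize}
\end{proposition}

\begin{remark}
The hypothesis of Carmichael et al.\ (2010), with spread parameter $\varepsilon$, implies $\|T\|\le\varepsilon$. Proposition \ref{prop:E} therefore covers both of their cases, as well as partially repeated and nearly equal eigenvalues. In operator norm, the remainder is at most a universal multiple of $\varepsilon^3$. If $\bar S$ is isotropic, both second order terms reduce to $-\frac12\E T^2$.
\end{remark}

\subsection*{Comparison of log-Euclidean and affine-invariant means}

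In logarithmic coordinates, the two geometric means can be compared under moment conditions alone.

\begin{proposition}\label{prop:log}
Take $C=\SA$ and $X=\log(C^{-1/2}SC^{-1/2})$. Then
\begin{itemize}
\item[(a)] $\ui{\log\SL-\log\SA}\le\frac12\E\ui{X^2}$;
\item[(b)] $\ui{\log\SL-\log\SA-\T[\E(X(\tfrac12I-R_t)X)]}\le\frac13\E\big(\|X\|\,\ui{X^2}\big)$.
\end{itemize}
The constant $\frac12$ in (a) is optimal for every $N\ge2$ and every unitarily invariant norm.
\end{proposition}

\begin{remark}
Carmichael et al.\ (2010, Remark 3) expect the geometric means to differ greatly when an eigenvalue $\lambda_j$ is small, because their expansions contain the factors $\log\lambda_j$. By (a), these factors cause no growth once the noise is measured relative to the mean. A small eigenvalue can still matter, since it makes additive noise of a given size relatively large.
\end{remark}

\section{Global analysis in the affine-invariant distance}\label{sec:global}

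Let
\[
\vartheta(r)=\cosh(r/\sqrt2)-1 .
\]
Let $\Gamma(r)$ be the supremum of $d_{Aff}(\SL,\SA)$ over all $N$ and all random tensors supported in a closed $d_{Aff}$-ball of radius $r$ in $\mathcal P_N$.

\begin{theorem}\label{thm:main}
There are universal constants $c_1,c_2>0$ with the following properties.
\begin{itemize}
\item[(a)] For every $N$, every random tensor $S$ and every $C\in\mathcal P_N$, with $X=\log(C^{-1/2}SC^{-1/2})$,
\begin{equation}\label{eq:general}
d_{Aff}(\SL,C)\le c_2\big(\|\E X\|_F+\E\,\vartheta(\|X\|_F)\big).
\end{equation}
In particular, $d_{Aff}(\SL,\SA)\le c_2\,\E\,\vartheta(d_{Aff}(S,\SA))$.
\item[(b)] For every $r>0$, there are an $N$ and a random tensor $S$, taking finitely many values, such that $d_{Aff}(S,\SA)=r$ surely and $d_{Aff}(\SL,\SA)\ge c_1\vartheta(r)$.
\item[(c)] For every $r>0$, $\ c_1\vartheta(r)\le\Gamma(r)\le c_2\vartheta(r)$.
\end{itemize}
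\end{theorem}

\begin{remark}
Suppose that a tensor field is $\Lambda$-Lipschitz for $d_{Aff}$, that each observation is within distance $\sigma$ of the true tensor, and that the kernel has support radius $\ell$. If $\sigma+\Lambda\ell\le1$, then by (c) the two geometric smoothers are everywhere within a universal multiple of $(\sigma+\Lambda\ell)^2$ of each other. This holds for every design and every degree of anisotropy. Part (c) also contains the $C_Rr^2$ estimate of Sharon and Wendland (2026) for tensors, since the two geometric distances are equivalent on bounded sets.
\end{remark}

\begin{remark}
For bounded $r$, the example in (b) has $N=2$. For large $r$, it has $N$ of order $e^{r/\sqrt2}$ and a very large condition number. We do not determine the growth in $r$ for fixed $N$, nor the best values of $c_1$ and $c_2$.
\end{remark}

The theorem also gives a uniform expansion in normal coordinates at $\SA$. Let $\psi(x)=x\coth(x/2)$, and let $\psi[x,y]=(\psi(x)-\psi(y))/(x-y)$, with $\psi[x,x]=\psi'(x)$.

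\begin{proposition}\label{prop:normal}
Take $C=\SA$ and $X=\log(C^{-1/2}SC^{-1/2})$, and suppose that $\|X\|_F\le r\le1/2$ almost surely. Then
\[
\|\log(C^{-1/2}\SL C^{-1/2})-\Xi\|_F\lesssim r^3,\qquad
\Xi_{ij}=\frac12\sum_k\psi[h_i-h_k,h_j-h_k]\,\E(X_{ik}X_{kj}).
\]
\end{proposition}

\section*{Appendix}

\subsection*{Perturbation analysis in logarithmic coordinates}

We begin by rewriting the classical resolvent formula for the logarithm.

\begin{lemma}\label{lem:res}
(i) If $S=C^{1/2}(I+T)C^{1/2}$ is a tensor, then $\log S-H=\T[K_t]$, where
\begin{equation}\label{eq:K}
K_t=T(I+R_tT)^{-1}=T-T(R_t^{-1}+T)^{-1}T=T-TR_tT+TR_tK_tR_tT .
\end{equation}
(ii) If $-Y\preceq M_t\preceq Y$ for all $t$, then $\ui{\T[M_t]}\le\ui Y$.
\end{lemma}

\noindent\textit{Proof.} We have $\log S-\log C=\int_0^\infty[(C+\lambda I)^{-1}-(S+\lambda I)^{-1}]\,d\lambda$. For $\lambda=e^t$, the integrand is
\[
C^{-1/2}[R_t-(R_t^{-1}+T)^{-1}]C^{-1/2}=C^{-1/2}R_tK_tR_tC^{-1/2}.
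\]
Since $e^{t/2}C^{-1/2}R_t=Q_t$, this gives (i). The other forms of $K_t$ follow from $(R_t^{-1}+T)^{-1}=(I+R_tT)^{-1}R_t$ and $K_t=T-TR_tK_t=T-K_tR_tT$.

For (ii), we have $-\T[Y]\preceq\T[M_t]\preceq\T[Y]$. Comparing diagonals in an eigenbasis of $\T[M_t]$ gives $\ui{\T[M_t]}\le\ui{\T[Y]}$. The map $Y\mapsto\T[Y]$ is positive, unital and trace preserving. So the eigenvalues of $\T[Y]$ are majorized by those of $Y$, and $\ui{\T[Y]}\le\ui Y$. \hfill$\square$

\subsubsection*{Proof of Proposition \ref{prop:E}}

Since $\|K_t\|\le\varepsilon/(1-\varepsilon)\le\frac43\varepsilon$, the last term in (\ref{eq:K}) lies between $\pm\frac43\varepsilon T^2$. Take expectations, use $\E T=0$, and apply Lemma \ref{lem:res}. This proves (a).

For (b), put $\Sigma=\E T^2$ and $J=\bar S^{-1/2}\SA\bar S^{-1/2}$, which is the affine-invariant mean of $I+T$. Let
\[
\Pi=J^{-1}-I,\qquad Y=J^{-1/2}(I+T)J^{-1/2}-I=\Pi+J^{-1/2}TJ^{-1/2}.
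\]
Then $\E\log(I+Y)=0$ and $\E Y=\Pi$. Taking expectations in $I-(I+Y)^{-1}\preceq\log(I+Y)\preceq Y$ gives
\[
0\preceq\Pi\preceq\E(I+T)^{-1}-I=\E[T^2(I+T)^{-1}]\preceq\tfrac43\Sigma .
\]
In particular, $\|\Pi\|\le\frac43\varepsilon^2$ and $\|Y\|\le2\varepsilon\le\frac12$. The inequality $|\log(1+y)-y+y^2/2|\le|y|^3$ for $|y|\le\frac12$ now gives $\ui{\Pi-\frac12\E Y^2}\le2\varepsilon\ui{\E Y^2}$. Moreover,
\[
\E Y^2=\Pi^2+J^{-1/2}\,\E[T(I+\Pi)T]\,J^{-1/2},\qquad 0\preceq\E(T\Pi T)\preceq\|\Pi\|\Sigma,
\]
so $\ui{\E Y^2-\Sigma}\lesssim\varepsilon^2\ui\Sigma$. Since $J-I=-\Pi+\Pi^2J$, we obtain $\ui{J-I+\frac12\Sigma}\lesssim\varepsilon\ui\Sigma$.

Finally, apply Lemma \ref{lem:res} with $J-I$ in place of $T$. As $0\preceq(R_t^{-1}+J-I)^{-1}\preceq J^{-1}\preceq2I$,
\[
\ui{\log\SA-H-\T[J-I]}\le2\ui{(J-I)^2}\lesssim\varepsilon^2\ui\Sigma .
\]
The map $\T$ is a contraction on constant symmetric matrices, by the majorization above, so (b) follows. \hfill$\square$

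\subsubsection*{Proof of Proposition \ref{prop:log}}

Let $Z(\tau)=\log(C^{1/2}e^{\tau X}C^{1/2})$. Insert $T=e^{\tau X}-I$ in $K_t=T-TR_tT+TR_tTR_tT-\cdots$. For small $\tau$, this series converges uniformly in $t$. With $B_t=\frac12I-R_t$, the coefficients of $\tau$, $\tau^2$ and $\tau^3$ are
\[
X,\qquad XB_tX,\qquad X\big(B_tXB_t-\tfrac1{12}X\big)X .
\]
Since $\|B_t\|\le\frac12$, Lemma \ref{lem:res} gives, at $\tau=0$,
\begin{equation}\label{eq:der}
\ui{Z'}\le\ui X,\qquad\ui{Z''}\le\ui{X^2},\qquad\ui{Z'''}\le2\|X\|\,\ui{X^2}.
\end{equation}
For any $\tau_0$, write $C^{1/2}e^{\tau_0X/2}=C_0^{1/2}O$, with $C_0$ a tensor and $O$ orthogonal. Then $Z(\tau_0+\tau)=\log(C_0^{1/2}e^{\tau OXO^T}C_0^{1/2})$. The bounds (\ref{eq:der}) do not involve the base tensor, so they hold for all $\tau$. Taylor's formula on $[0,1]$ and $\E X=0$ give (a) and (b). The first bound in (\ref{eq:der}) also recovers the known inequality (Bhatia, 2007, Theorem 6.1.4)
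\begin{equation}\label{eq:emi}
\|\log S-\log C\|_F\le d_{Aff}(S,C).
\end{equation}

For optimality, fix $M\in\mathcal P_2$. Let $C=\diag(1,e^{-D})$ and $S=C^{1/2}MC^{1/2}$, and let $D\to\infty$. The eigenvalues of $S$ satisfy $\lambda_1=M_{11}+O(e^{-D})$ and $\lambda_2\sim e^{-D}\det M/M_{11}$. From
$\log S=(\log\lambda_1)I+\frac{\log(\lambda_1/\lambda_2)}{\lambda_1-\lambda_2}(S-\lambda_1I)$, we get
\begin{equation}\label{eq:two}
(\log S)_{11}\to\log M_{11},\qquad(\log S)_{12}=De^{-D/2}\big(M_{12}/M_{11}+o(1)\big).
\end{equation}
Now take $M=e^X$, where $X=\pm\rho\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ with equal probabilities. Then $\SA=C$ by (\ref{eq:karcher}). By symmetry $\SL$ is diagonal, and $\det\SL=\det C$. Hence
\begin{equation}\label{eq:small}
\log\SL-\log\SA\to(\log\cosh\rho)\diag(1,-1).
\end{equation}
Here $X^2=\rho^2I$, and $\rho^{-2}\log\cosh\rho\to\frac12$ as $\rho\to0$. For $N>2$, append an identity block. \hfill$\square$

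\subsection*{Analysis in the affine-invariant distance}

The upper bound rests on two lemmas. The first describes the entries of $\log S-H$ in a form that is preserved by averaging. The second converts bounds on such entries into bounds on the affine-invariant distance.

\subsubsection*{Entries of the logarithm}

For $S=C^{1/2}e^XC^{1/2}$, define the symmetric matrix $a(X)$ by
\begin{equation}\label{eq:a}
a(X)_{ij}=\frac{(\log S-H)_{ij}}{\varphi(h_i-h_j)}=\int p_{ij}(t)(K_t)_{ij}\,dt,
\end{equation}
where $K_t$ corresponds to $T=e^X-I$.

\begin{lemma}\label{lem:struct}
Let $r=\|X\|_F$. There are a symmetric matrix $A$ and nonnegative vectors $g$, $\gamma$, $u(\tau)$, $v(\tau)$, measurable in $X$ and $\tau$, such that, whenever $h_i\le h_j$,
\begin{equation}\label{eq:struct}
|a(X)_{ij}-A_{ij}|\le\int_{h_i}^{h_j}u_i(\tau)v_j(\tau)\,d\tau+4(g_i\gamma_j+\gamma_ig_j).
\end{equation}
They satisfy $\|A\|_F\le r$, $\|A-X\|_F\le r^2/2$, and
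\[
\|g\|\le2\sinh(r/2),\qquad\|\gamma\|\le r,\qquad\int_{\mathbb R}\|u(\tau)\|\,\|v(\tau)\|\,d\tau\le2\vartheta(r).
\]
Consequently, $\|a(X)-X\|_F\lesssim\vartheta(r)$.
\end{lemma}

\noindent\textit{Proof.} Let $X=X_+-X_-$ be the decomposition into positive and negative parts, and put $r_\pm=\|X_\pm\|_F$. Define
\[
U=2\sinh(X_+/2),\qquad V=2\sinh(X_-/2),\qquad A=e^{-X_-}-e^{-X_+},
\]
\[
P_t=e^{X/2}(e^X+e^te^{-H})^{-1}e^{X/2}.
\]
The bounds on $A$ follow eigenvalue by eigenvalue. As $t$ increases, $P_t$ decreases from $I$ to $0$. We have $UV=0$, $T=A+U^2$ and $Te^{-X/2}=U-V$. So the second form in (\ref{eq:K}) reads
\begin{equation}\label{eq:split}
K_t=A+U(I-P_t)U-VP_tV+VP_tU+UP_tV .
\end{equation}
Set
\[
g_i=\|(U-V)e_i\|,\qquad\alpha_i(t)=\|(I-P_t)^{1/2}Ue_i\|,\qquad\beta_i(t)=\|P_t^{1/2}Ve_i\|,
\]
\[
\gamma_i^2=\int p_{ii}(\alpha_i^2+\beta_i^2)\,dt,\qquad u_i(\tau)=\|(-P'_\tau)^{1/2}Ue_i\|,\qquad v_i(\tau)=\|(-P'_\tau)^{1/2}Ve_i\|.
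\]
Note that $\|Ue_i\|,\|Ve_i\|\le g_i$, that $\alpha_i$ is nondecreasing, and that $\beta_i$ is nonincreasing.

We first bound the norms. The function $\sinh^2(x/2)$ is a power series in $x^2$ with nonnegative coefficients and no constant term. Hence $\|g\|\le2\sinh(r/2)$. For the same reason, and by the Cauchy--Schwarz inequality,
\[
\int\|u\|\,\|v\|\,d\tau\le\|U\|_F\|V\|_F\le4\sinh\frac{r_+}2\sinh\frac{r_-}2\le2\cosh\frac{r_++r_-}2-2\le2\vartheta(r).
\]
To bound $\gamma$, let $K_t^\pm$ be the matrix $K_t$ formed with $\pm X_\pm$ in place of $X$. We have $Ue^{X/2}=e^{X_+}-I$, $Ve^{X/2}=I-e^{-X_-}$ and $e^{-X_-}\preceq e^X\preceq e^{X_+}$. Since inversion reverses the order, (\ref{eq:split}) applied to $\pm X_\pm$ gives
\[
U(I-P_t)U\preceq K_t^+-I+e^{-X_+},\qquad VP_tV\preceq-K_t^--I+e^{-X_-}.
\]
By Lemma \ref{lem:res} and $\tr\log=\log\det$, we have $\tr\T[K_t^\pm]=\pm\tr X_\pm$. Therefore
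\[
\|\gamma\|^2=\tr\T[U(I-P_t)U+VP_tV]\le\sum_\pm\tr(X_\pm-I+e^{-X_\pm})\le r^2/2 .
\]

Now let $h_i\le h_j$. By (\ref{eq:entries}), $p_{ij}$ is a mixture of logistic densities centered between $h_i$ and $h_j$. Monotonicity gives
\[
\int p_{ij}\alpha_j\le\int p_{jj}\alpha_j\le\gamma_j,\qquad\int p_{ij}\beta_i\le\int p_{ii}\beta_i\le\gamma_i .
\]
The $(i,j)$ entries of $U(I-P_t)U$, $VP_tV$ and $VP_tU$ are bounded in modulus by $g_i\alpha_j(t)$, $\beta_i(t)g_j$ and $\beta_i(t)g_j$, respectively. Together they contribute at most $g_i\gamma_j+2\gamma_ig_j$ to (\ref{eq:a}).

It remains to treat $k(t)=(UP_tV)_{ij}=-(U(I-P_t)V)_{ij}$. We have
\[
|k(t)|\le\min\{g_i\beta_j(t),\ \alpha_i(t)g_j\},\qquad|k'(t)|\le u_i(t)v_j(t).
\]
A logistic density has half of its mass on each side of its center, so $\alpha_i(h_i)\le\sqrt2\gamma_i$ and $\beta_j(h_j)\le\sqrt2\gamma_j$. Thus $|k(t)|\le\sqrt2\gamma_ig_j$ for $t\le h_i$, and $|k(t)|\le\sqrt2g_i\gamma_j$ for $t\ge h_j$. For $h_i<t<h_j$, we have $|k(t)|\le|k(h_j)|+\int_{h_i}^{h_j}u_iv_j\,d\tau$. This proves (\ref{eq:struct}). The last assertion follows because $r^2+r\sinh(r/2)\lesssim\vartheta(r)$. \hfill$\square$

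\subsubsection*{An inequality for singular values}

For an invertible complex matrix $M$, let $y(M)$ be the ordered vector of logarithms of its singular values. Then $\|y(M)\|=\frac12d_{Aff}(I,MM^*)$, where the distance is extended to Hermitian positive definite matrices. Affine invariance and the triangle inequality give
\begin{equation}\label{eq:subadd}
\|y(M_1M_2)\|\le\|y(M_1)\|+\|y(M_2)\|.
\end{equation}
Define
\[
\Psi(M)=\sum_k\log\cosh y_k(M)=\log\det\frac{I+M^*M}2-\log|\det M| .
\]
This is the S-divergence between $M^*M$ and $I$ (see Sra, 2016). We shall use $\log\cosh x\gtrsim\min(x^2,|x|)$ and the elementary inequality
\begin{equation}\label{eq:huber}
\sum_k\min(y_k^2,n|y_k|)\ge\min(\|y\|^2,n\|y\|),\qquad n>0 .
\end{equation}

The next lemma is in the spirit of Carleman's (1921) resolvent estimate. Strip arguments for products of matrix exponentials are also used for trace inequalities (Sutter \textit{et al.}, 2017).

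\begin{lemma}\label{lem:strip}
Let $s_0<\frac12$, and let $F_0,\dots,F_n$ be entire functions with values in the invertible matrices and with $F_b(s_0)=I$. Suppose that each $F_b^{\pm1}$ is bounded on the strip $s_0\le\operatorname{Re}z\le\frac12$, and that $\sum_b\|F_b(z)^{-1}F_b'(z)\|_F^2=\omega(\operatorname{Re}z)$ depends only on $\operatorname{Re}z$. Then
\[
\inf_{\theta\in\mathbb R}\sum_b\Psi\big(F_b(\tfrac12+\mathrm i\theta)\big)\le4\int_{s_0}^{1/2}(\tfrac12-s)\,\omega(s)\,ds .
\]
\end{lemma}

\noindent\textit{Proof.} Write $F=F_b$ and $\Theta=F^{-1}F'$. The function $\log|\det F|$ is harmonic, so
\[
\partial\bar\partial\,\Psi(F)=\tr\big[(I+F^*F)^{-1}\,\Theta^*\,F^*(I+FF^*)^{-1}F\,\Theta\big]\le\|\Theta\|_F^2 .
\]
The inequality holds because $(I+F^*F)^{-1}$ and $F^*(I+FF^*)^{-1}F$ are positive contractions.

Let $\Omega(s)=4\int_{s_0}^s(s-s')\omega(s')\,ds'$. Then $w(z)=\Omega(\operatorname{Re}z)-\sum_b\Psi(F_b(z))$ is bounded and subharmonic on the strip. It is at most $0$ on the left edge. On the right edge it is at most $\delta$, defined as $\Omega(\frac12)$ minus the infimum in the statement. By the Phragm\'en--Lindel\"of principle, $w(s)\le\delta(s-s_0)/(\frac12-s_0)$ for real $s$ in the strip. Since $F_b(s_0)=I$, we have $w(s)=O((s-s_0)^2)$ as $s\downarrow s_0$. Hence $\delta\ge0$. \hfill$\square$

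\subsubsection*{Proof of Theorem \ref{thm:main}(a)}

Write $r=\|X\|_F$, which is now random, and assume $\E\vartheta(r)<\infty$. Put
\[
Z=\E\log S,\qquad\Delta=Z-H,\qquad\bar a=\E\,a(X),\qquad F(z)=e^{zZ}e^{-zH}.
\]
Then $\Delta_{ij}=\varphi(h_i-h_j)\bar a_{ij}$, and Lemma \ref{lem:struct} gives
\begin{equation}\label{eq:abar}
\|\bar a\|_F\lesssim\|\E X\|_F+\E\vartheta(r).
\end{equation}
Also, $\Theta(z):=F(z)^{-1}F'(z)=e^{zH}\Delta e^{-zH}$. The singular values of $F(z)$ depend only on $\operatorname{Re}z$. Hence $F^{\pm1}$ is bounded on vertical strips, and
\begin{equation}\label{eq:dist}
d_{Aff}(\SL,C)=2\|y(F(\tfrac12+\mathrm i\theta))\|\qquad\text{for all }\theta\in\mathbb R .
\end{equation}

\medskip\noindent\textit{Step 1: small dispersion.} The function $\chi(x)=4\int_0^{1/2}(\frac12-s)e^{2sx}ds=(e^x-1-x)/x^2$ satisfies $\chi(x)+\chi(-x)=\varphi(x)^{-2}$. Lemma \ref{lem:strip}, applied to $F$ alone with $s_0=0$, gives
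\[
\Psi(F(\tfrac12))\le\sum_{i,j}\Delta_{ij}^2\,\chi(h_i-h_j)=\tfrac12\|\bar a\|_F^2 .
\]
By (\ref{eq:huber}), $d_{Aff}(\SL,C)\lesssim\|\bar a\|_F+\|\bar a\|_F^2$. If $\E\vartheta(r)\le1$, then $\|\E X\|_F\le2$ because $\vartheta(r)\ge r^2/4$. In that case (\ref{eq:abar}) proves (\ref{eq:general}).

From now on, assume $\E\vartheta(r)>1$ and put $W=\E e^{r/\sqrt2}$. Then $2\le W\le4\E\vartheta(r)$, so it suffices to show that $d_{Aff}(\SL,C)\lesssim W$. The preceding estimate gives only $W^2$. To improve it, we conjugate $F$ by exponential weights, a device that goes back to Combes and Thomas (1973).

\medskip\noindent\textit{Step 2: averaging the entries.} By (\ref{eq:abar}), (\ref{eq:emi}) and Jensen's inequality, $\|\bar a\|_F\lesssim W$ and $\|\Delta\|_F\le\E r\le\sqrt2\log W$. The bound $e^{3|x|/4}\varphi(x)^2\lesssim1$, followed by H\"older's inequality, gives
\begin{equation}\label{eq:floor}
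\sum_{i,j}\Delta_{ij}^2e^{3|h_i-h_j|/4}\lesssim W^2,\qquad
\sum_{i,j}\Delta_{ij}^2e^{|h_i-h_j|/4}\lesssim(\log W)^{4/3}W^{2/3}\lesssim W .
\end{equation}

Take expectations in (\ref{eq:struct}) and normalize the vectors. For $h_i<h_j$, we obtain $|\bar a_{ij}|\le a^{(0)}_{ij}+a^{(1)}_{ij}+a^{(2)}_{ij}$, where
\[
a^{(0)}_{ij}=\E|A_{ij}|,\qquad
a^{(1)}_{ij}=\int\xi_i\eta_j\mathbf 1\{h_i<\tau<h_j\}\,d\nu_1(\xi,\eta,\tau),\qquad
a^{(2)}_{ij}=\int\xi_i\eta_j\,d\nu_2(\xi,\eta).
\]
Here $\xi,\eta$ are nonnegative unit vectors, and $\nu_1,\nu_2$ are positive measures that do not depend on $i,j$. We have $\|a^{(0)}\|_F\le\E r\lesssim\log W$. The total masses satisfy
\[
|\nu_1|\le2\E\vartheta(r)\lesssim W,\qquad|\nu_2|\lesssim\E(re^{r/2})\lesssim\E\big[(e^{r/\sqrt2})^{3/4}\big]\le W^{3/4},
\]
where we used $3/(4\sqrt2)>1/2$. Omitting any measure that vanishes, define
\[
\mu_i=\sum_{l=1}^2\frac1{|\nu_l|}\int(\xi_i^2+\eta_i^2)\,d\nu_l,\qquad\mu=\sum_i\mu_i\delta_{h_i},\qquad m_{ij}=\mu([h_i,h_j]).
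\]
Then $\mu(\mathbb R)\le4$, and by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
a^{(l)}_{ij}\le|\nu_l|\sqrt{\mu_i\mu_j},\qquad l=1,2 .
\end{equation}

\medskip\noindent\textit{Step 3: the weights.} We use level sets of the Hardy--Littlewood maximal function of $\mu$. For an integer $b\ge0$, let $O_b$ be the union of all bounded open intervals $J$ with $b\mu(J)>|J|$. A compact subset of $O_b$ can be covered by finitely many such intervals, with no point in more than two of them. Hence $|O_b|\le8b$. We claim that
\begin{equation}\label{eq:max}
|O_b\cap[x,x']|\ge\min\{x'-x,\ b\mu([x,x'])\}\qquad\text{for }x<x'.
\end{equation}
We may assume $b\ge1$ and $[x,x']\not\subset O_b$. Then each component $J$ of $O_b\cap[x,x']$ has an endpoint outside $O_b$. It follows that $b\mu(J)\le|J|$, since otherwise a slightly larger open interval would put that endpoint in $O_b$. All atoms of $\mu$ lie in $O_b$, so summing over the components proves (\ref{eq:max}).

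Let $f_b(x)=\frac38|O_b\cap(-\infty,x)|$, so that $0\le f_b\le3b$. For $D=h_j-h_i>0$, the increment $\delta=f_b(h_j)-f_b(h_i)$ satisfies
\begin{equation}\label{eq:incr}
e^{2\delta}\le e^{3D/4},\qquad e^{-2\delta}\le e^{-3D/4}+e^{-3bm_{ij}/4}.
\end{equation}
Let $n=\lceil W\rceil$. We apply Lemma \ref{lem:strip}, with $s_0=\frac14$, to
\[
F_b(z)=e^{-f_b(H)}F(\tfrac14)^{-1}F(z)\,e^{f_b(H)},\qquad b=0,\dots,n .
\]
Here $F_b^{-1}F_b'=e^{-f_b(H)}\Theta e^{f_b(H)}$, whose Frobenius norm depends only on $\operatorname{Re}z$. For $h_i<h_j$, the entries $(j,i)$ and $(i,j)$ contribute
\[
4\Delta_{ij}^2\int_{1/4}^{1/2}(\tfrac12-s)\big(e^{2sD-2\delta}+e^{-2sD+2\delta}\big)ds
\le\Delta_{ij}^2e^{D/4}+\bar a_{ij}^2e^{-3bm_{ij}/4}
\]
to the bound in the lemma. This follows from (\ref{eq:incr}) and $\chi(D)\le\varphi(D)^{-2}$. An entry with $h_i=h_j$ contributes $\Delta_{ij}^2/8$. By (\ref{eq:floor}),
\begin{equation}\label{eq:sum}
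\inf_\theta\sum_{b=0}^n\Psi\big(F_b(\tfrac12+\mathrm i\theta)\big)\lesssim W^2+\Sigma_0+\Sigma_1+\Sigma_2,\qquad
\Sigma_l=\sum_{b=0}^n\sum_{h_i<h_j}(a^{(l)}_{ij})^2e^{-3bm_{ij}/4}.
\end{equation}

\medskip\noindent\textit{Step 4: the three sums.} First, $\Sigma_0\lesssim W(\log W)^2\lesssim W^2$. In the other two sums, (\ref{eq:cs}) allows us to discard the indices with $\mu_i=0$.

Fix $i$, and list the indices $j$ with $h_j>h_i$ in order of increasing $h_j$. The sum of their masses up to and including $j$ is at most $m_{ij}$. So for $b\ge1$,
\[
\sum_{j:\,h_j>h_i}\mu_je^{-3bm_{ij}/4}\le\int_0^\infty e^{-3bx/4}dx=\frac4{3b}.
\]
With (\ref{eq:cs}), this gives $\Sigma_2\lesssim W^{3/2}(1+\log n)\lesssim W^2$.

For $\Sigma_1$ we cannot afford the logarithm, and we use the separating point $\tau$. For every $\tau$ and all nonnegative unit vectors $\xi,\eta$,
\begin{equation}\label{eq:hilbert}
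\sum_{h_i<\tau<h_j}\frac{\xi_i\eta_j\sqrt{\mu_i\mu_j}}{m_{ij}}\le\pi .
\end{equation}
To see this, list the indices with $h_i<\tau$ in order of increasing distance from $\tau$. Assign to them consecutive intervals $J_i\subset(0,\infty)$ of lengths $\mu_i$, starting at $0$. In the same way, assign intervals $J'_j$ to the indices with $h_j>\tau$. Then $x+x'\le m_{ij}$ for $(x,x')\in J_i\times J'_j$. The step functions $\tilde\xi=\sum_i\xi_i\mu_i^{-1/2}\mathbf 1_{J_i}$ and $\tilde\eta=\sum_j\eta_j\mu_j^{-1/2}\mathbf 1_{J'_j}$ have $L^2$ norms at most $1$. The left side of (\ref{eq:hilbert}) is therefore at most
\[
\int_0^\infty\!\!\int_0^\infty\frac{\tilde\xi(x)\tilde\eta(x')}{x+x'}\,dx\,dx'\le\pi\|\tilde\xi\|_{L^2}\|\tilde\eta\|_{L^2}\le\pi,
\]
by Hilbert's inequality (Hardy \textit{et al.}, 1952, Theorem 316).

Now use $\sum_{b\ge1}e^{-3bm/4}\le4/(3m)$. Bound one factor $a^{(1)}_{ij}$ by (\ref{eq:cs}) and insert the definition of the other. This gives
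\[
\Sigma_1\lesssim|\nu_1|^2+|\nu_1|\int\sum_{h_i<\tau<h_j}\frac{\xi_i\eta_j\sqrt{\mu_i\mu_j}}{m_{ij}}\,d\nu_1\lesssim|\nu_1|^2\lesssim W^2 .
\]

\medskip\noindent\textit{Step 5: removing the weights.} By (\ref{eq:sum}) and Step 4, there is a $\theta$ with $\sum_b\Psi(F_b(\frac12+\mathrm i\theta))\lesssim W^2$. Let $y=y(F(\frac14)^{-1}F(\frac12+\mathrm i\theta))$. Conjugation by $e^{f_b(H)}$ changes each ordered singular value by a factor of at most $e^{3b}$. Hence
\[
\sum_k\sum_{b=0}^n\log\cosh\big((|y_k|-3b)_+\big)\lesssim W^2 .
\]
Keeping only the terms with $b\le|y_k|/6$ shows that the inner sum is $\gtrsim\min(y_k^2,n|y_k|)$. By (\ref{eq:huber}), $\|y\|\lesssim W$.

Finally, the curve $s\mapsto F(s)F(s)^*$ has affine-invariant speed $\|\Theta(s)+\Theta(s)^*\|_F$. By the first bound in (\ref{eq:floor}), this speed is $\lesssim W$ on $[0,\frac14]$. So $\|y(F(\frac14))\|\lesssim W$. Now (\ref{eq:subadd}) and (\ref{eq:dist}) give $d_{Aff}(\SL,C)\lesssim W$, which proves (\ref{eq:general}). For $C=\SA$, we have $\E X=0$ by (\ref{eq:karcher}). \hfill$\square$

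\subsubsection*{Proof of Theorem \ref{thm:main}(b) and (c)}

Put $\rho=r/\sqrt2$. In the example leading to (\ref{eq:small}), we have $d_{Aff}(S,\SA)=r$, and the two means commute. Thus $d_{Aff}(\SL,\SA)\to\sqrt2\log\cosh\rho$. This proves (b) for $r$ in any bounded interval.

For large $r$, let
\[
X_0=\frac{\rho}{\cosh\rho}\begin{pmatrix}-\sinh\rho&1\\1&\sinh\rho\end{pmatrix}.
\]
Then $X_0^2=\rho^2I$, $\|X_0\|_F=r$ and $e^{\pm X_0}=(\cosh\rho)I\pm\rho^{-1}(\sinh\rho)X_0$. The ratio $M_{12}/M_{11}$ equals $\sinh\rho$ for $M=e^{X_0}$, and $-\sinh\rho/\cosh2\rho$ for $M=e^{-X_0}$. The average of these two ratios is
\[
\zeta=\frac{\sinh^3\rho}{\cosh2\rho}\sim\frac{e^\rho}4\qquad(\rho\to\infty).
\]
Take $r$ large enough that $m=\lfloor\zeta/e\rfloor\ge1$, and let $N=m+1$. Set $h_1=0$ and $h_k-h_{k+1}=L^k$ for $1\le k\le m$. We let $L\to\infty$ with $r$ fixed.

Choose $k\in\{1,\dots,m\}$ and a sign, uniformly and independently. Let $X$ equal $\pm X_0$ on the coordinates $k,k+1$ and zero elsewhere, and put $S=e^{H/2}e^Xe^{H/2}$. Since $\E X=0$, we have $\SA=e^H$ and $d_{Aff}(S,\SA)=r$. The matrix $Z=\E\log S$ is tridiagonal. By (\ref{eq:emi}), its diagonal entries $z_k$ satisfy $|z_k-h_k|\le r$. Applying (\ref{eq:two}) to each rescaled $2\times2$ block gives, for large $L$,
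\[
Z_{k,k+1}=(\zeta/m+o(1))\,L^ke^{-L^k/2}>0 .
\]

Expand $e^{Z/2}$ in its Dyson series around the diagonal part of $Z$. Every term has nonnegative entries. Retaining only the path $1,2,\dots,N$ gives
\[
(e^{Z/2})_{1N}\ge\Big(\prod_{k=1}^mZ_{k,k+1}\Big)\sum_{k=1}^N\frac{e^{z_k/2}}{\prod_{l\ne k}(z_k-z_l)} .
\]
The sum is the convolution of the functions $s\mapsto e^{sz_k}$ on $[0,\infty)$, evaluated at $\frac12$. Its first term is asymptotic to $e^{z_1/2}/\prod_{k=1}^mL^k$, because $z_1-z_{k+1}\sim L^k$. The other terms are $O(e^{-L/2})$ and hence negligible. Since $-h_N=\sum_{k=1}^mL^k$,
\[
\liminf_{L\to\infty}\,(e^{Z/2}e^{-H/2})_{1N}\ge e^{-r/2}(\zeta/m)^m\ge e^{m-r/2}.
\]
For large $L$, we therefore have
\[
d_{Aff}(\SL,\SA)\ge2\log\|e^{Z/2}e^{-H/2}\|\ge2m-r-1 .
\]
The right side is asymptotic to $\vartheta(r)/e$ as $r\to\infty$. This proves (b), and with it the lower bound in (c).

For the upper bound in (c), suppose that $d_{Aff}(S,C)\le r$ almost surely. Then $d_{Aff}(\SA,C)\le r$. If $r\le1$, apply (a) at $\SA$, using $d_{Aff}(S,\SA)\le2r$ and $\vartheta(2r)\lesssim\vartheta(r)$. If $r>1$, then (\ref{eq:general}) gives
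\[
d_{Aff}(\SL,\SA)\le c_2(r+\vartheta(r))+r\lesssim\vartheta(r).
\]
Enlarging $c_2$ completes the proof. \hfill$\square$

\subsubsection*{Proof of Proposition \ref{prop:normal}}

If $\|X\|_F\le\frac12$, then $T=e^X-I$ has $\|T\|_F<\frac23$. Let $\hat T$ be the matrix of absolute values of the entries of $T$. As $R_t$ is diagonal with entries in $(0,1)$, the matrix $T(R_tT)^k$ is dominated entrywise by $\hat T^{k+1}$ for all $t$. Also, $\|\hat T^{k+1}\|_F\le\|T\|_F^{k+1}$. Inserting the Neumann series of $K_t$ in (\ref{eq:a}) thus gives
\begin{equation}\label{eq:a2}
\|a(X)-X-a_2(X)\|_F\lesssim\|X\|_F^3,\qquad\|a_2(X)\|_F\le\tfrac12\|X\|_F^2,
\end{equation}
where
\[
a_2(X)_{ij}=\sum_kX_{ik}X_{kj}\int p_{ij}(t)\big(\tfrac12-(R_t)_{kk}\big)\,dt .
\]
To evaluate the integral, differentiate the identity
\[
\int\frac{dt}{(1+e^{t-x})(1+e^{-t})}=\frac x{1-e^{-x}}=\frac{x+\psi(x)}2
\]
in $x$. This gives $\int q(t-x)^2\big(\frac12-\frac1{1+e^t}\big)dt=\frac12\psi'(x)$. By (\ref{eq:entries}), the integral in $a_2$ equals $\frac12\psi[h_i-h_k,h_j-h_k]$. So $\E\,a_2(X)=\Xi$.

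Let $Y=\log(C^{-1/2}\SL C^{-1/2})$. Then $\|Y\|_F\lesssim r^2$ by Theorem \ref{thm:main}, and $\|\Xi\|_F\le r^2/2$. The claim is thus immediate for $r$ bounded away from zero, and we may assume $\|Y\|_F\le\frac12$. By the definition of $\SL$, we have $a(Y)=\E\,a(X)$. Apply (\ref{eq:a2}) to both sides and use $\E X=0$. This gives $\|Y-\Xi\|_F\lesssim r^3+\|Y\|_F^2\lesssim r^3$. \hfill$\square$

\section*{References}

\begin{enumerate}
\item Arsigny, V., Fillard, P., Pennec, X. and Ayache, N. (2007). Geometric means in a novel vector space structure on symmetric positive-definite matrices. \textit{SIAM Journal on Matrix Analysis and Applications} {\bf 29}, 328--347.

\item Bhatia, R. (2007). \textit{Positive Definite Matrices}. Princeton University Press.

\item Carleman, T. (1921). Zur Theorie der linearen Integralgleichungen. \textit{Mathematische Zeitschrift} {\bf 9}, 196--217.

\item Carmichael, O., Chen, J., Paul, D. and Peng, J. (2010). Geometric kernel smoothing of tensor fields. arXiv:1011.6298.

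\item Carmichael, O., Chen, J., Paul, D. and Peng, J. (2013). Diffusion tensor smoothing through weighted Karcher means. \textit{Electronic Journal of Statistics} {\bf 7}, 1913--1956.

\item Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \textit{Communications in Mathematical Physics} {\bf 34}, 251--270.

\item D\"umbgen, L. and Tyler, D. E. (2016). Geodesic convexity and regularized scatter estimators. arXiv:1607.05455.

\item Hardy, G. H., Littlewood, J. E. and P\'olya, G. (1952). \textit{Inequalities, Second Edition}. Cambridge University Press.

\item Hiai, F. (2024). Log-majorization and matrix norm inequalities with application to quantum information. arXiv:2402.16067.

\item Karcher, H. (1977). Riemannian center of mass and mollifier smoothing. \textit{Communications on Pure and Applied Mathematics} {\bf 30}, 509--541.

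\item Pennec, X., Fillard, P. and Ayache, N. (2006). A Riemannian framework for tensor computing. \textit{International Journal of Computer Vision} {\bf 66}, 41--66.

\item Sharon, N. and Wendland, H. (2026). Multilevel kernel approximation of log-Euclidean manifold-valued functions. arXiv:2611.08817.

\item Sra, S. (2016). Positive definite matrices and the S-divergence. \textit{Proceedings of the American Mathematical Society} {\bf 144}, 2787--2797.

\item Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. \textit{Contemporary Mathematics} {\bf 338}, 357--390.

\item Sutter, D., Berta, M. and Tomamichel, M. (2017). Multivariate trace inequalities. \textit{Communications in Mathematical Physics} {\bf 352}, 37--58.
\end{enumerate}

\end{document}
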